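# Quadratic Lower Bounds for Influence Maximisation in Submodular Threshold Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The most influential nodes of a network can be found in nearly linear time when the diffusion follows a triggering model. For the general threshold model with submodular activation functions, the same approximation ratio $1-1/e-\varepsilon$ is attainable, but it has been open whether a comparable running time is. We show that it is not: (a) under the Strong Exponential Time Hypothesis, no algorithm running in time $N^{2-\gamma}$ on explicitly given networks of size $N$ approximates even the best single seed within a factor $N^{\delta}$, for some $\delta=\delta(\gamma)>0$; (b) without any hypothesis, the corresponding bound holds for the number of queries to the activation functions; (c) under the hypothesis of (a), the ratio $1-1/e-\varepsilon$ still requires nearly quadratic time when submodularity is strengthened to alternation of any fixed order. The hard networks are acyclic and have bounded depth, and on them the exponent 2 is optimal. The proofs show that populations of nodes with diminishing returns can carry out error-corrected algebraic computations.

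## 1 INTRODUCTION

Products, opinions and infections spread through networks, and one often wishes to know where a small intervention would have the largest effect. For instance, a company with a few free samples must decide who receives them. Kempe, Kleinberg and Tardos [13] formalised this as *influence maximisation*: choose $s$ seed nodes so as to maximise the expected number of nodes that eventually become active.

In their general threshold model, each node responds to its active neighbours through a monotone activation function. Mossel and Roch [16] proved that if these functions are submodular, then so is the expected spread. The greedy algorithm therefore achieves the ratio $1-1/e-\varepsilon$. It needs a simulation of the whole network for each candidate seed, so its running time is quadratic.

For the special case of triggering models, which includes independent cascades and linear thresholds, this cost can be avoided. The reverse sampling method of Borgs et al. [3], extended to triggering models in [24], takes nearly linear time per seed. Recent work on independent cascades also removes the dependence on the number of seeds [20, 27]. Algorithms for general submodular models still rely on forward simulation [18, 22].

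We ask whether nearly linear time is possible for submodular threshold networks. The question arises in three settings:

(a) The algorithm receives a complete description of the network, including programs for the activation functions.

(b) The algorithm knows the graph and learns about the activation functions by querying their values.

(c) The activation functions satisfy the higher-order form of submodularity called AD-$k$ [6]. This interpolates between submodular functions ($k=2$) and triggering models ($k=\infty$) [19].

The last setting is of current interest. Chen [5] recently proved that AD-$k$ passes from the activation functions to the spread. His proof applies reverse reachable sets to triggering sets with signed weights, and he suggests that this representation may have algorithmic uses.

We give a negative answer in all three settings. Earlier hardness results concern ratios better than $1-1/e$ [8, 13] or exact evaluation of the spread [7], while the lower bound of [3] is linear. We know of no published superlinear lower bound for submodular threshold networks at a ratio that the greedy algorithm attains.

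Sections 2 and 3 define the networks and the ways of accessing them. In Section 4 we show how a submodular network can implement an algebraic computation. The computation is a sum-check [14], used for orthogonal vectors in [26] and related to the techniques for fine-grained inapproximability in [1]. Computing on encoded data is familiar from fault tolerance [23], and one of our two kinds of activation function comes from the matroids of Balcan and Harvey [2]. Our contribution is to make such functions efficiently computable, to compose them over several layers, and to obtain a version for every order $k$. Section 5 derives the lower bounds, and Section 6 discusses what they leave open.

### 1.1 A MOTIVATING EXAMPLE: REVERSE SAMPLING

Suppose that each node independently picks a random set of its parents, and becomes active as soon as one of them does. Choose a node uniformly at random and follow these choices backwards. The probability of meeting a node $u$ is proportional to the influence of $u$. One backward search thus gives information about every candidate seed at once.

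This works because, once the random choices are fixed, every node computes a disjunction. A submodular node need not be a mixture of disjunctions. We will see that the difference is enough to make a network perform a separate, expensive computation for each candidate seed.

## 2 THRESHOLD NETWORKS

**Definition 1 (Threshold network).** A threshold network is a directed graph in which each node $v$ has a monotone *activation function* $f_v:2^{\mathrm{pa}(v)}\to[0,1]$ with $f_v(\emptyset)=0$. Each node independently draws a threshold $\lambda_v$ uniformly from $(0,1]$. The nodes of a seed set $S$ are active from the start. Any other node $v$ becomes active once its set $X$ of active parents satisfies $f_v(X)\ge\lambda_v$. The *influence* $\sigma(S)$ is the expected number of nodes that are eventually active.

Our networks will be layered. Conditionally on the earlier layers, the unseeded nodes of a layer are then active independently, with probabilities $f_v(X)$. The *depth* is the length of the longest directed path.

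**Definition 2 (AD-$k$ [6]).** For disjoint sets $X$ and $I$, let
$$\partial_If(X)=\sum_{J\subseteq I}(-1)^{|I\setminus J|}f(X\cup J).$$
The function $f$ is AD-$k$ if $(-1)^{|I|+1}\partial_If(X)\ge0$ whenever $1\le|I|\le k$.

Thus AD-2 means monotone and submodular. We call a network submodular, or AD-$k$, if all its activation functions are.

**Example 3.** A *triggering function* has the form $f(X)=\Pr(B\cap X\ne\emptyset)$ for a random set $B$. It is AD-$k$ for every $k$, because
$$(-1)^{|I|+1}\partial_If(X)=\Pr(I\subseteq B,\ B\cap X=\emptyset).$$
On three parents, the function $\min(|X|,2)/2$ is submodular but not AD-3.

## 3 THRESHOLD NETWORKS AS INPUTS TO ALGORITHMS

An algorithm *achieves ratio $\alpha$* if, with probability at least $2/3$, it returns a set $S$ of at most $s$ nodes with $\sigma(S)\ge\alpha\,\mathrm{OPT}$, where $\mathrm{OPT}=\max_{|S'|\le s}\sigma(S')$. Every node may be seeded, and all nodes count equally.

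In the *explicit model*, the input consists of the graph and, for each node, a Boolean circuit that computes its activation function as a rational number. We write $N$ for the total length of the input. In the *query model*, the algorithm knows the graph, which has $m$ edges and no isolated nodes. It may ask for exact values $f_v(X)$, and only these queries are counted.

In both models, quadratic cost suffices for acyclic submodular networks of bounded depth $D$ and small budget. Sadeh, Cohen and Kaplan [18] bound the variance of the spread of $S$ by $D\,\sigma(S)\max_v\sigma(\{v\})$. A median of means from $\tilde O(Ds^2\varepsilon^{-2})$ simulations therefore estimates $\sigma(S)$ to within $\varepsilon\,\mathrm{OPT}/(2s)$. With these estimates, the greedy algorithm achieves ratio $1-1/e-\varepsilon$ in time
$$\tilde O(Ds^3\varepsilon^{-2}N^2),\tag{1}$$
or with $\tilde O(Ds^3\varepsilon^{-2}m^2)$ queries.

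Our bounds in the explicit model assume the randomised Strong Exponential Time Hypothesis (SETH) [12]. It states that for every $\gamma>0$ there is a clause width for which satisfiability of CNF formulas on $\nu$ variables has no bounded-error algorithm running in time $O(2^{(1-\gamma)\nu})$.

We use it through the following reduction of Williams [25]. Split the variables into two halves. For each assignment to a half, form the vector indicating the clauses that it fails to satisfy. This gives two lists of $n=O(2^{\nu/2})$ vectors in $\{0,1\}^d$, where $d$ is polylogarithmic in $n$ for fixed clause width. The formula is satisfiable if and only if some vector in the first list is orthogonal to some vector in the second.

## 4 COMPUTING WITH POPULATIONS OF NODES

We describe a computation at two levels. At the upper level, cells hold elements of a finite field. At the lower level, each cell is a population of threshold nodes. We require the two descriptions to agree only on a restricted set of interventions, here the seeding of one input. This is an approximate form of the consistency between causal models defined in [17]. Proofs omitted from Sections 4 and 5 are in the Appendix.

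### 4.1 POLYNOMIAL SCHEMES

Fix an integer $r\ge1$ and let $n=b^r$ tend to infinity. Let $d\ge1$ be at most polylogarithmic in $n$, and put $\Delta=db$. Choose integers $R_0,\dots,R_r\ge2$ and a prime $p$ with
$$\prod_{i=0}^rR_i\le b,\qquad \Delta b<p\le2^r\Delta b.\tag{2}$$
Let $E_i=\{1,\dots,\Delta R_i\}\subseteq\mathbb F_p\setminus\{0\}$, and let $\mathcal P$ be the set of univariate polynomials over $\mathbb F_p$ of degree at most $\Delta$.

Constants hidden in exponents, as in $p^{O(1)}$ and $n^{O(1/r)}$, are absolute. Other constants may depend on $r$ and $k$. All statements are for sufficiently large $n$.

The *cells* are arranged in levels.

- The cells of level 0 are the elements of $E_0$.
- For $1\le i\le r+1$, the cells of level $i$ are the tuples in $E_i\times\dots\times E_r$. The single cell of level $r+1$ is the *root*.
- The parents of a cell of level 1 are all the cells of level 0.
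- For $i\ge1$, the parents of a cell $w$ of level $i+1$ are the cells $(z,w)$ with $z\in E_i$.

In each case the parents of a cell $w$ of level $i+1$ are indexed by $z\in E_i$, and we denote them by $w_z$. By (2), each level has at most $d^rnb$ cells, and $p=n^{O(1/r)}$.

**Definition 4 (Polynomial scheme).** A polynomial scheme consists of $n$ *inputs* $u$, a *value* $x_u(w)\in\mathbb F_p$ for each input and cell, and a *rule* $\rho_w:\mathcal P\to\mathbb F_p$ for each cell above level 0. We require that for every input $u$ and every cell $w$ of level $i+1$ there is a $P_{u,w}\in\mathcal P$ with
$$x_u(w_z)=P_{u,w}(z)\quad\text{for all }z\in E_i,\qquad x_u(w)=\rho_w(P_{u,w}).$$
An input is *accepted* if its value at the root is nonzero, and *rejected* otherwise. The scheme is *explicit* if its values at level 0 are listed and its rules are given by circuits of size $p^{O(1)}$.

**Lemma 5 (Counting orthogonal vectors).** From two lists of $n$ vectors in $\{0,1\}^d$ one can construct, in time $n^{1+O(1/r)}$, an explicit scheme whose inputs are the entries of the first list. The root value of $u$ is the number, modulo $p$, of entries of the second list that are orthogonal to $u$.

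*Proof.* Index the second list by $[b]^r$. Let $V_j(z_1,\dots,z_r)$ be the polynomial of degree less than $b$ in each variable that interpolates the $j$th coordinates of its entries. Put
$$Q_u(z)=\prod_{j=1}^d\bigl(1-u_jV_j(z)\bigr).$$
This has degree at most $\Delta$ in each variable. On $[b]^r$ it is the indicator of orthogonality to $u$.

At level 0, use the values of $P_u(z)=\sum_ju_jz^{j-1}$. At level $i\ge1$, put
$$x_u(z_i,\dots,z_r)=\sum_{y\in[b]^{i-1}}Q_u(y,z_i,\dots,z_r).$$
The rule of a cell $w$ of level 1 takes the first $d$ coefficients of its argument as $u_1,\dots,u_d$ and returns $\prod_j(1-u_jV_j(w))$. Every higher rule is $P\mapsto\sum_{y\in[b]}P(y)$. These choices satisfy Definition 4.

The constants $V_j(w)$ can be computed by interpolating in one variable at a time. This takes $r$ passes, each costing $d^rnb\cdot p^{O(1)}$. ∎

### 4.2 ENCODING VALUES BY POPULATIONS

Let $H=(\mathbb F_p\setminus\{0\})\times\mathbb F_p$ and $\ell=|H|=p(p-1)$. For $h=(h',h'')\in H$ and $2\le q\le p$, define
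$$h_q(x)=\bigl((h'x+h'')\bmod p\bigr)\bmod q.$$
If $x\ne x'$, then $h_q(x)=h_q(x')$ for at most $\ell/q$ choices of $h$ [4].

Given a scheme and alphabet sizes $q_0,\dots,q_{r+1}$, we build a graph. There is a *source* node for each input. A cell $w$ of level $i$ becomes a *population* of nodes $(w,h,j)$, with $h\in H$ and $j\in\mathbb Z_{q_i}$. Such a node is *correct for $u$* if $j=h_{q_i}(x_u(w))$.

A node of level 0 is the disjunction of the sources for which it is correct. A node $(w,h,j)$ of level $i+1$ has as parents all nodes in the populations of the cells $w_z$. Dropping the index $i$, we identify this parent set with $U=E\times H\times\mathbb Z_q$. Each $P\in\mathcal P$ has a *codeword*
$$c(P)=\{(z,h,h_q(P(z))):z\in E,\ h\in H\}\subseteq U$$
of size $L=|E|\ell$. Distinct polynomials agree at no more than $\Delta$ points, so
$$|c(P)\cap c(P')|\le L\left(\frac1R+\frac1q\right)\qquad(P\ne P').\tag{3}$$

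To the node $(w,h,j)$ we assign the set
$$\mathcal A=\{P\in\mathcal P:h_{q_{i+1}}(\rho_w(P))=j\}.$$
For an input $u$, its correct parents form the set $c(P_{u,w})$. The node itself is correct if and only if $P_{u,w}\in\mathcal A$.

Finally, the *output set* $O$ consists of the nodes $(\mathrm{root},h,j)$ with $j\ne h_{q_{r+1}}(0)$. For a rejected input, no node of $O$ is correct. For an accepted input, at least $\ell/2$ are.

### 4.3 ACTIVATION FUNCTIONS THAT DECODE

The activation function of a node should be large on $c(P)$ when $P\in\mathcal A$ and smaller otherwise. It must also be efficiently computable on all subsets of $U$, although there are exponentially many codewords.

**Definition 6 (Decodable family).** A family $(f_{\mathcal A})_{\mathcal A\subseteq\mathcal P}$ of activation functions on $U$ is *decodable* if

- $f_{\mathcal A}(X)\le|X|/L$ for all $X$ and $\mathcal A$;
- from $X$ alone one can compute, in time $p^{O(1)}$, a list $\Lambda(X)$ of at most $p$ polynomials;
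- from $X$ and $\mathcal A\cap\Lambda(X)$ one can compute $f_{\mathcal A}(X)$ in time $p^{O(1)}$.

Our first family applies the construction of [2] to the codewords above.

**Lemma 7 (Matroid activation functions).** Let $\tau\ge1024$ be an integer and let $q=R=\tau^6$. There is a decodable family in which each $Lf_{\mathcal A}$ is a matroid rank function, and
$$f_{\mathcal A}(c(P))=1\quad\text{if }P\in\mathcal A,$$
$$f_{\mathcal A}(X)\le\frac2\tau+\frac{|X\setminus c(P)|}{L}\quad\text{if }P\notin\mathcal A,\ X\subseteq U.$$

These functions are submodular, but they need not be AD-3. For higher orders we perturb a triggering function smoothly, as is done for submodular functions in [15]. For $q=2$, define the correlation
$$\kappa_P(X)=\frac{|X\cap c(P)|-|X\setminus c(P)|}{L}.$$
Fix a $k$ times continuously differentiable function $\psi:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,2]$, equals 1 on $[3,\infty)$, and is a polynomial with rational coefficients in between. Let $C_k\ge1$ be an integer bounding its first $k$ derivatives in absolute value.

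**Lemma 8 (AD-$k$ activation functions).** Let $\theta\in(0,1/4]$ be a rational constant. Suppose that $q=2$, $R\ge64/\theta^4$ and $L\ge k/\theta$, and put $\beta=\theta^{k+2}/(64C_k)$. Then
$$f_{\mathcal A}(X)=\frac12\Bigl(1-(1-1/L)^{|X|}\Bigr)+\beta\sum_{P\in\mathcal A}\psi\bigl(\kappa_P(X)/\theta\bigr)$$
defines a decodable family of AD-$k$ activation functions.

### 4.4 IMPLEMENTING A SCHEME

**Theorem 9 (Implementation).** In each of the following cases there is a choice of the parameters $R_i,q_i$, and of one decodable family per level, such that the network built from any polynomial scheme has the stated properties. Exactly one node is seeded throughout.

(a) Let $K=\lfloor b^{1/(7\cdot8^{r+1})}\rfloor$. All activation functions are scaled matroid rank functions. An accepted source always activates at least $\ell/2$ nodes of $O$. Any other seed activates at most $\ell/K$ nodes of $O$ in expectation.

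(b) Let $k\ge2$. All activation functions are AD-$k$, and $|O|=\ell$. There are constants $0<\mu<\mu'<1$, depending only on $k$ and $r$, with the following property. With probability $1-o(1)$, the active fraction of $O$ is at least $\mu'-o(1)$ for an accepted source and at most $\mu+o(1)$ for a rejected source. For a seed in a population, the expected active fraction is $O(1/\ell)$. These estimates are uniform over schemes and seeds.

In both cases the graph has $n^{1+O(1/r)}$ edges and does not depend on the rules. If the scheme is explicit, an explicit description of the network can be computed in time $n^{1+O(1/r)}$.

### 4.5 WHY IS THE ENCODING NEEDED?

Suppose that a node reads two field elements directly and should respond when their sum is nonzero. The parents that represent $(1,0)$ are contained in the union of those that represent $(0,0)$ and $(1,-1)$. A monotone submodular function therefore satisfies
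$$f(1,0)\le f(0,0)+f(1,-1),$$
and cannot separate the two cases by more than a factor of two.

By (3), one of our codewords can be covered only by many others, so this obstruction disappears. The purpose of Definition 4 is to ensure that every cell receives a codeword.

## 5 LOWER BOUNDS

We now treat the three settings of the introduction. In each, we attach many *target* nodes to the output set, so that influence is determined mainly by the result of the computation.

### 5.1 EXPLICIT SUBMODULAR NETWORKS

**Theorem 10 (Running time).** Assume SETH. For every $\gamma>0$ there are $\delta>0$ and $D$ such that no randomised algorithm running in time $O(N^{2-\gamma})$ achieves ratio $N^{-\delta}$. This holds for $s=1$, on acyclic networks of depth at most $D$ whose activation functions are scaled matroid rank functions.

In particular, no constant ratio is attainable in strongly subquadratic time. Together with (1), this determines the exponent of the running time for bounded depth and budget. The theorem also applies to algorithms that inspect the circuits rather than evaluate them.

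### 5.2 QUERIES TO THE ACTIVATION FUNCTIONS

If the sum-check is replaced by repeated secret sharing [21], no complexity assumption is needed.

**Theorem 11 (Query complexity).** For every $\gamma>0$ there are $\delta>0$, $D$, and arbitrarily large acyclic graphs of depth at most $D$, on which achieving ratio $m^{-\delta}$ with $s=1$ requires $\Omega(m^{2-\gamma})$ queries. This holds for randomised adaptive algorithms and scaled matroid rank functions.

For every $k\ge2$, the same bound holds for AD-$k$ networks and the ratio $1-\varepsilon$, for some $\varepsilon=\varepsilon(k,\gamma)>0$.

The algorithm here may query any node on any set of parents, including sets that never occur in a cascade.

### 5.3 ALTERNATION OF HIGHER ORDER

The gap in Theorem 9(b) is a small constant, so by itself it does not exclude the ratio $1-1/e-\varepsilon$. It does so when combined with the hardness of maximum coverage.

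**Theorem 12 (Running time for AD-$k$ networks).** Assume SETH. For every $k\ge2$ and $\gamma>0$ there are $\varepsilon>0$ and $D$ such that no randomised algorithm running in time $O(N^{2-\gamma})$ achieves ratio $1-1/e-\varepsilon$. This holds on acyclic AD-$k$ networks of depth at most $D$, with budget $s\le2^{\sqrt{\log N}}$.

On these instances, (1) is $N^{2+o(1)}$. Thus no fixed order of alternation, and hence no use of signed triggering sets that relies only on such an order, recovers the guarantee of reverse sampling.

## 6 DISCUSSION AND FUTURE WORK

Submodular threshold networks and triggering models admit the same approximation ratio in polynomial time, but the cost of attaining it differs. For the former it is quadratic, up to subpolynomial factors, already for acyclic networks and one seed. This holds unconditionally for queries and under SETH for running time.

Our activation functions are designed for the reduction, and their number of arguments is a small power of the network size. The results do not exclude fast algorithms for bounded in-degree, or for concave functions of a weighted sum of active parents. These are natural classes to study next.

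The constant $\varepsilon$ in Theorem 12 is very small. We do not know whether AD-3 networks admit some weaker constant ratio in nearly linear time. Finally, reverse sampling presupposes that triggering sets can be sampled. Our results do not settle the cost for triggering models presented only through the values of their activation functions.

# Appendix

## A PROOFS FOR SECTION 4.3: ACTIVATION FUNCTIONS THAT DECODE

We use two published algorithms.

- *Polynomial reconstruction* [11]. Given a set $Y\subseteq\mathbb F_p^2$ and a positive number $A\ge2\sqrt{\Delta|Y|}$, one can list in time $p^{O(1)}$ all $P\in\mathcal P$ whose graphs contain at least $A$ points of $Y$. Points of $Y$ may share their first coordinate.
- *Submodular minimisation* [10]. A rational-valued submodular function can be minimised in time polynomial in the size of its ground set, the bit length of its values and the cost of evaluating it.

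**Proof of Lemma 7.** By (3), distinct codewords meet in at most $2L/\tau^6\le L/(2\tau^3)$ elements. For $J\subseteq\mathcal P\setminus\mathcal A$, write $c(J)=\bigcup_{P\in J}c(P)$. Define
$$g(X,J)=\frac{|X\cup c(J)|}{L}-\Bigl(1-\frac2\tau\Bigr)|J|,\qquad f_{\mathcal A}(X)=\min\Bigl\{1,\ \min_{J\subseteq\mathcal P\setminus\mathcal A,\ |J|<\tau}g(X,J)\Bigr\}.$$
We write $f$ for $f_{\mathcal A}$. For $|J|\le2\tau^2$, Bonferroni's inequality gives
$$g(X,J)\ge g(\emptyset,J)\ge\frac{2|J|}\tau-\frac{|J|^2}{4\tau^3}\ge\frac{|J|}\tau.\tag{4}$$
Hence $f(\emptyset)=0$. The function $f$ is monotone, and taking $J=\emptyset$ shows that $f(X)\le|X|/L$.

*Submodularity.* If $f(X)=1$ or $f(X')=1$, then
$$f(X)+f(X')\ge f(X\cup X')+f(X\cap X')$$
follows from monotonicity. Otherwise $f(X)=g(X,J)$ and $f(X')=g(X',J')$ for some $J,J'$ of size less than $\tau$. On the disjoint union of $U$ and $\mathcal P\setminus\mathcal A$, the function $g$ is a coverage function minus a modular function. Therefore
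$$g(X,J)+g(X',J')\ge g(X\cup X',J\cup J')+g(X\cap X',J\cap J').$$
The second term on the right is at least $f(X\cap X')$. The first is at least $f(X\cup X')$. This holds by definition if $|J\cup J'|<\tau$, and otherwise the term is at least 1 by (4).

Since $\tau$ divides $L$, the function $Lf$ is integer-valued. It is monotone and submodular, with $0\le Lf(X)\le|X|$. It is therefore a matroid rank function.

*Values near codewords.* If $P\notin\mathcal A$, taking $J=\{P\}$ gives the claimed upper bound. If $P\in\mathcal A$, then no admissible $J$ contains $P$. By (4),
$$g(c(P),J)\ge g(\emptyset,J)+1-\frac{|J|}{2\tau^3}\ge1.$$

*Evaluation from a list.* If $|X|\ge\tau L$, then $f(X)=1$, and we take $\Lambda(X)=\emptyset$. Otherwise let
$$\Lambda(X)=\{P:|X\cap c(P)|\ge L/\tau\}.$$
This list has fewer than $2\tau^2\le p$ members. Indeed, $2\tau^2$ members would give
$$|X|\ge2\tau L-\frac{(2\tau^2)^2}{2}\cdot\frac{L}{2\tau^3}=\tau L.$$

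Let $J$ be an inclusion-minimal minimiser of $g(X,\cdot)$ among the admissible sets, and let $P\in J$. The inequality $g(X,J)<g(X,J\setminus\{P\})$ says that
$$\bigl|c(P)\cap\bigl(X\cup c(J\setminus\{P\})\bigr)\bigr|>2L/\tau.$$
The other codewords of $J$ account for at most $L/(2\tau^2)$ of these elements. Thus $P\in\Lambda(X)$.

We may therefore restrict the minimum to subsets of $\Lambda(X)\setminus\mathcal A$. By (4), such subsets of size at least $\tau$ have $g\ge1$, so the size constraint can be dropped. What remains is an unconstrained submodular minimisation on at most $p$ elements.

*Computing the list.* Let $|X|<\tau L$, and let $X_z$ be the part of $X$ with first coordinate $z$. Call $z$ *light* if $|X_z|<4\tau^2\ell$. Fewer than $|E|/(4\tau)$ points are not light. Let $a(z,x)$ be the fraction of $h\in H$ with $(z,h,h_q(x))\in X$, and compute
$$Y=\{(z,x):z\text{ is light and }a(z,x)\ge1/(2\tau)\}.$$
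Each $z$ occurs fewer than $16\tau^3$ times in $Y$. Otherwise Bonferroni's inequality would give
$$\frac{|X_z|}{\ell}\ge8\tau^2-\frac{(16\tau^3)^2}{2q}=8\tau^2-128\ge4\tau^2.$$

If $P\in\Lambda(X)$, the average of $a(z,P(z))$ over $z\in E$ is at least $1/\tau$. Hence $a(z,P(z))\ge1/(2\tau)$ for at least $|E|/(2\tau)$ points $z$. The graph of $P$ then contains at least $|E|/(4\tau)$ points of $Y$. Since $|E|=\Delta\tau^6$ and $\tau\ge1024$,
$$\frac{|E|}{4\tau}\ge2\sqrt{16\Delta\tau^3|E|}\ge2\sqrt{\Delta|Y|}.$$
Polynomial reconstruction thus lists a superset of $\Lambda(X)$, whose members can be tested directly. ∎

**Proof of Lemma 8.** We use the following form of the Johnson bound. Suppose that $j$ unit vectors have pairwise inner products at most $\zeta$, where $0\le\zeta<\theta^2$. Suppose also that each has inner product at least $\theta$ with a fixed vector of norm at most 1. Applying Cauchy–Schwarz to their sum gives $j^2\theta^2\le j+j^2\zeta$, so
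$$j\le1/(\theta^2-\zeta).\tag{5}$$

Equip functions on $E\times H$ with the inner product given by averaging. Put
$$\chi_P(z,h)=(-1)^{h_2(P(z))},\qquad y_X(z,h)=\mathbf 1[(z,h,0)\in X]-\mathbf 1[(z,h,1)\in X].$$
Then $\kappa_P(X)=\langle y_X,\chi_P\rangle$ and $\|y_X\|\le1$. For distinct $x$, the vectors $h\mapsto(-1)^{h_2(x)}$ have nonpositive inner products. Consequently
$$\langle\chi_P,\chi_{P'}\rangle\le1/R\qquad(P\ne P').\tag{6}$$
By (5), the list $\Lambda(X)=\{P:\kappa_P(X)\ge\theta\}$ has at most $2/\theta^2\le p$ members. Only these contribute to $f_{\mathcal A}(X)$. In particular, $f_{\mathcal A}(\emptyset)=0$ and $f_{\mathcal A}\le1/2+2\beta/\theta^2\le1$.

*Alternation.* Let $I$ be disjoint from $X$, with $1\le|I|=j\le k$. The first term of $f_{\mathcal A}$ contributes
$$\tfrac12(1-1/L)^{|X|}L^{-j}$$
to $(-1)^{j+1}\partial_If_{\mathcal A}(X)$. Since $|X|\le2L$, this lies between $L^{-j}/32$ and $L^{-j}/2$.

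Adding an element changes $\kappa_P$ by $\pm1/L$, with a sign that depends only on the element and on $P$. The $j$th difference of $\psi(\kappa_P/\theta)$ therefore has absolute value at most $C_k(\theta L)^{-j}$. It vanishes unless $\kappa_P(X)\ge2\theta-k/L\ge\theta$. The contribution of the second term is thus at most
$$\beta\cdot\frac2{\theta^2}\cdot C_k(\theta L)^{-j}\le\frac{L^{-j}}{32}$$
in absolute value. This proves AD-$k$. It also shows that first differences are at most $1/L$, so $f_{\mathcal A}(X)\le|X|/L$.

*Computing the list.* Let $Y$ consist of the pairs $(z,x)$ for which the average of $y_X(z,h)(-1)^{h_2(x)}$ over $h$ is at least $\theta/2$. By (5), applied with $\zeta=0$ and $\theta/2$ in place of $\theta$, we have $|Y|\le4|E|/\theta^2$. The graph of any $P\in\Lambda(X)$ contains at least $\theta|E|/2$ points of $Y$. Since $R\ge64/\theta^4$, this number is at least $2\sqrt{\Delta|Y|}$. Polynomial reconstruction followed by direct testing gives $\Lambda(X)$. The formula for $f_{\mathcal A}(X)$ can then be evaluated exactly, using numbers with $p^{O(1)}$ bits. ∎

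## B PROOF FOR SECTION 4.4: IMPLEMENTING A SCHEME

**Proof of Theorem 9.** There are $n^{1+O(1/r)}$ cells, each with at most $p^3$ nodes. A node above level 0 has at most $p^4$ parents. There are at most $p^4$ nodes of level 0, each with at most $n$ parents.

For an explicit scheme, membership in $\mathcal A$ is decided by evaluating one rule. By Definition 6, each node above level 0 then has a circuit that can be constructed in time $p^{O(1)}$. This proves the claims about size. Disjunctions are both matroid rank functions and triggering functions, so level 0 is admissible in both parts.

*(a)* Put $\tau_i=K^{8^{r+1-i}}$ and $q_i=\tau_i^6$ for $0\le i\le r+1$. Put $R_i=q_i$ for $i\le r$. Then $\prod_iR_i\le\tau_0^7\le b$, as (2) requires. At level $i+1$, use Lemma 7 with $\tau=\tau_i$.

Seed a source $u$. At level 0, exactly the correct nodes are active. By Lemma 7, monotonicity and induction, every correct node at every level is active. This proves the claim for accepted sources.

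Let $\eta_i$ be the largest activation probability of an incorrect node at level $i$. Then $\eta_0=0$. A node of level $i+1$ has $q_iL$ parents, so taking expectations in Lemma 7 gives
$$\eta_{i+1}\le2/\tau_i+\tau_i^6\eta_i.\tag{7}$$
Since $\tau_{i-1}=\tau_i^8$, induction yields $\eta_{i+1}\le3/\tau_i$. If $u$ is rejected, all nodes of $O$ are incorrect. The expected number of them that are active is at most
$$K^6\ell\cdot3/K^8\le\ell/K.$$

Now seed a population node at level $i\le r$. By the bound $f(X)\le|X|/L$, each node of level $i+1$ is active with probability at most $1/\ell\le3/\tau_i$. The same bound gives (7) at all later levels, with the maximum now taken over all nodes. The conclusion follows as before. A seed at level $r+1$ makes at most one node of $O$ active, and $1\le\ell/K$.

*(b)* Define constants by
$$\theta_0=\frac14,\qquad\beta_i=\frac{\theta_i^{k+2}}{64C_k},\qquad\theta_{i+1}=\frac{\beta_i}4,$$
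$$\xi_0=1,\qquad\mu_i=\frac{1-e^{-\xi_i}}2,\qquad\xi_{i+1}=2\mu_i+\beta_i.$$
Take $q_i=2$ and $R_i=R=\lceil64/\theta_r^4\rceil$ throughout. At level $i+1$, use Lemma 8 with $\theta=\theta_i$.

Seed a source $u$. Let $X_w$ be the set of active parents of the population of $w$. We claim that with probability $1-o(1)$, for all $0\le i\le r$ and all cells $w$ of level $i+1$,
$$\kappa_{P_{u,w}}(X_w)\ge3\theta_i,\qquad\kappa_P(X_w)\le2\theta_i\ \ (P\ne P_{u,w}),\qquad\frac{|X_w|}L=\xi_i+o(1).\tag{8}$$
For $i=0$ we have $X_w=c(P_{u,w})$, and (8) follows from (6).

Condition on levels $0,\dots,i$, and suppose that (8) holds for this $i$. The nodes of level $i+1$ are then independent. A node in the population of $w$ is active with probability
$$\mu(w)+\beta_i\,\mathbf 1[\text{it is correct}],\tag{9}$$
where $\mu(w)=\mu_i+o(1)$ is the same for all nodes in that population.

Let $w'$ be a cell of level $i+2$. The terms $\mu(w)$ cancel in the expectation of $y_{X_{w'}}$. Hence $\kappa_P(X_{w'})$ is an average of $L$ independent variables in $[-1,1]$, with mean $\beta_i\langle\chi_P,\chi_{P_{u,w'}}\rangle$. This mean is $4\theta_{i+1}$ if $P=P_{u,w'}$. Otherwise it is at most $\beta_i/R\le\theta_{i+1}$. Likewise, $|X_{w'}|/L$ is an average of $L$ independent variables in $[0,2]$, with mean $\xi_{i+1}+o(1)$.

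By Hoeffding's inequality, each of these averages deviates from its mean by more than $p^{-1/2}$ with probability at most
$$2e^{-L/(2p)}\le2e^{-\Delta(p-1)}.$$
There are at most $p^r(p^{\Delta+1}+1)$ such averages at each level. A union bound proves (8) for $i+1$, and so proves the claim.

Finally, apply (9) and Hoeffding's inequality to the $\ell$ nodes of $O$. None is correct if $u$ is rejected, and at least half are correct if $u$ is accepted. We may therefore take $\mu=\mu_r$ and $\mu'=\mu_r+\beta_r/2$.

For a seed in a population below the root, each node of the next level is active with probability at most $1/\ell$. Since $f(X)\le|X|/L$ and $|U|=2L$, this bound at most doubles at each later level. A seed in the root population makes at most one node of $O$ active. ∎

## C PROOF FOR SECTION 5.1: EXPLICIT SUBMODULAR NETWORKS

**Proof of Theorem 10.** We may assume that $\gamma\le1$. Take the network of Theorem 9(a), and let $M$ be its number of nodes. Add $KM$ targets, each with parent set $O$ and activation function $\min(1,|X|/\ell)$. This is a scaled rank function of a uniform matroid. The depth is $r+3$, and
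$$\sigma(\{v\})\ge KM/2\quad\text{if }v\text{ is an accepted source},\qquad\sigma(\{v\})\le2M\quad\text{otherwise}.\tag{10}$$
For an explicit scheme, the network can be constructed in time at most $n^{1+C/r}$, where $C$ is an absolute constant. Fix $r\ge4C/\gamma$ and put $\delta=1/(15r\,8^{r+1})$. Then $N\le n^2$, and $N^\delta<K/4$ for large $n$.

Given a CNF formula of fixed width on $\nu$ variables, form the two lists of Section 3. Repeat entries so that their length is $n=b^r=O(2^{\nu/2})$. By Bertrand's postulate there are $r$ distinct primes satisfying (2). Their product exceeds $b^r=n$, so no integer between 1 and $n$ is divisible by all of them.

For each of these primes, build the scheme of Lemma 5 and the network above. If the formula is satisfiable, at least one of the networks has an accepted source. On that network, (10) forces an algorithm with ratio $N^{-\delta}$ to return an accepted source with probability at least $2/3$. We check in time $O(nd)$ whether a returned source has an orthogonal partner, and declare the formula satisfiable only if one does.

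If the algorithm runs in time $O(N^{2-\gamma})$, the whole procedure takes time
$$O\bigl(n^{(1+C/r)(2-\gamma)}\bigr)=O\bigl(n^{2-\gamma/2}\bigr)=O\bigl(2^{(1-\gamma/4)\nu}\bigr).$$
This holds for every fixed clause width, contradicting SETH. ∎

## D PROOF FOR SECTION 5.2: QUERIES TO THE ACTIVATION FUNCTIONS

The cells of levels $1,\dots,r+1$ form a tree. A *sharing of $x$* assigns field elements to these cells, with $x$ at the root, subject to the following condition. For each cell $w$ above level 1, there is a $P\in\mathcal P$ such that $w$ has value $P(0)$ and each $w_z$ has value $P(z)$. The set of all sharings is a vector space.

**Lemma 13.** For any set $Z$ of fewer than $(\Delta+1)^r$ cells of level 1, uniformly random sharings of 0 and of 1 have the same distribution on $Z$.

*Proof.* It suffices to find a sharing of 1 that vanishes on $Z$. Adding it is then a bijection from sharings of 0 to sharings of 1 that preserves the values on $Z$.

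We use induction on the height $j$ of a subtree, for sets $Z$ of fewer than $(\Delta+1)^j$ of its leaves. If $j=0$, then $Z$ is empty. If $j\ge1$, at most $\Delta$ of the subtrees of height $j-1$ contain $(\Delta+1)^{j-1}$ or more cells of $Z$. Their indices are nonzero, so some $P\in\mathcal P$ vanishes at these indices and has $P(0)=1$. Assign zero throughout these subtrees. In each other subtree, with index $z$, take the sharing given by induction and multiply it by $P(z)$. ∎

**Proof of Theorem 11.** Let $d=\lceil\log_2n\rceil$, and let the inputs be $n$ distinct vectors in $\{0,1\}^d$. At level 0, use the polynomials $P_u$ of Lemma 5, which are distinct. Choose a sharing $x_u$ for each input. For a cell $w$ of level 1, put $\rho_w(P_u)=x_u(w)$, and let $\rho_w$ vanish on all other polynomials. At higher levels, put $\rho_w(P)=P(0)$. This is a polynomial scheme. Build the network of Appendix C from it. The graph does not depend on the sharings.

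Under the distribution $\mathbb P_0$, let the $x_u$ be independent uniform sharings of 0. Under $\mathbb P_u$, let $x_u$ instead be a uniform sharing of 1. Then $u$ is the only accepted input. By (10), with $\delta$ as in Appendix C, an algorithm with ratio $m^{-\delta}$ must return $u$ with $\mathbb P_u$-probability at least $2/3$.

Call the reading of one value $x_u(w)$ at level 1 a *probe of $u$*. Only the activation functions of level 1 depend on the sharings. By Definition 6, a query to one of them can be answered with at most $p$ probes. An algorithm making $Q$ queries can therefore be simulated with at most $pQ$ probes.

Let $F_u$ be the event that the simulation probes $u$ at least $n$ times or returns $u$. Fix the algorithm's random bits. The probability of a complete transcript is then the probability that the sharings take the values recorded in it. Since $(\Delta+1)^r\ge n$, Lemma 13 shows that each transcript outside $F_u$ has the same probability under $\mathbb P_0$ and $\mathbb P_u$. Hence $\mathbb P_u(F_u)=\mathbb P_0(F_u)$, and this remains true after averaging over the random bits.

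In any run, at most $pQ/n+1$ of the events $F_u$ occur. Therefore
$$\frac{2n}3\le\sum_u\mathbb P_u(F_u)=\sum_u\mathbb P_0(F_u)\le\frac{pQ}n+1.$$
It follows that $Q\ge n^2/(2p)=n^{2-O(1/r)}$. Since $m\le n^{1+O(1/r)}$, a sufficiently large $r$ gives the first claim.

For the second claim, use the network of Theorem 9(b), with $M$ nodes. Add $T=bM$ targets with parent set $O$ and the triggering function $|X|/\ell$. An accepted source has influence at least $(\mu'-o(1))T$. Every other node has influence at most $(\mu+o(1))T$. For any fixed $\varepsilon<1-\mu/\mu'$, an algorithm with ratio $1-\varepsilon$ must again return the accepted source, and the same count applies. ∎

## E PROOF FOR SECTION 5.3: ALTERNATION OF HIGHER ORDER

We use Feige's theorem on maximum coverage in the following form ([8, Section 5]; see also [9] for the regularity of the instances). For every $\eta>0$ there is a polynomial-time reduction from CNF formulas to a set $\Omega$, an integer $s$, and a family of subsets $S_j\subseteq\Omega$, each of size $|\Omega|/s$, such that

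- if the formula is satisfiable, some $s$ of the sets cover $\Omega$;
- otherwise, any $s$ of the sets cover at most $(1-1/e+\eta)|\Omega|$ elements.

**Proof of Theorem 12.** Assume that $\gamma\le1$, and fix $r$ sufficiently large in terms of $\gamma$. Let $\mu,\mu'$ be as in Theorem 9(b). Since $0<\mu<\mu'<1$, there is an integer $t$ with
$$a:=(1-\mu)^t\le\frac12,\qquad(1-\mu')^t\le\frac a{20}.$$
Put $\varepsilon=\eta=a/20$. These constants depend only on $k$ and $r$.

*Construction.* Given a CNF formula of fixed width, apply both the reduction of Section 3 and Feige's reduction to it. Choose $n$ and the $r$ primes as in Appendix C. The coverage instance has size polylogarithmic in $n$. For each prime, build the following network.

For every set $S_j$, take a separate copy of the network that Theorem 9(b) builds from the scheme of Lemma 5. Denote its output set by $O_j$. Let $M$ be the total number of nodes in these copies. For each $\omega\in\Omega$, add $bM$ targets with parent set $\bigcup_{j:\,\omega\in S_j}O_j$ and activation function
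$$f_\omega(X)=1-\prod_{j:\ \omega\in S_j}\Bigl(1-\frac{|X\cap O_j|}\ell\Bigr)^t.$$
This is a triggering function: its random set consists of $t$ independent uniform draws from each relevant $O_j$. The network is therefore AD-$k$. It has depth $r+3$, it can be constructed in time $n^{1+O(1/r)}$, and the budget $s$ is polylogarithmic in $n$.

Let $W=bM|\Omega|$ be the number of targets. All other nodes together contribute $o(W)$ to any influence.

*Satisfiable formulas.* For at least one prime there is an accepted input. Seed its source in each of $s$ copies whose sets cover $\Omega$. Each target is then active with probability at least $1-(1-\mu')^t-o(1)$. An algorithm with ratio $1-1/e-\varepsilon$ thus returns, with probability at least $2/3$, a set $S$ with
$$\frac{\sigma(S)}W\ge\Bigl(1-\frac1e-\frac a{20}\Bigr)\Bigl(1-\frac a{20}\Bigr)-o(1)\ge1-\frac1e-\frac a{10}-o(1).\tag{11}$$

*Unsatisfiable formulas.* Now every input is rejected, for every prime. Let $S$ be any set of at most $s$ nodes. By Theorem 9(b), a node that is not a source has influence at most $M+O(W/\ell)$. The function $\sigma$ is submodular [16], and hence subadditive. Deleting all such nodes from $S$ therefore loses at most
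$$s\bigl(M+O(W/\ell)\bigr)=o(W),$$
because $s\le|\Omega|$ and $s=o(\ell)$. We may thus assume that $S$ consists of sources.

Let $g(\omega)$ be the number of seeds lying in copies $j$ with $\omega\in S_j$. A copy without a seed has no active nodes. Consequently, a target for $\omega$ is active with probability 0 if $g(\omega)=0$, and with probability at most $1-a+o(1)$ if $g(\omega)=1$.

Let $x$ and $y$ be the fractions of $\Omega$ on which $g\ge1$ and $g\ge2$, respectively. Feige's theorem gives $x\le1-1/e+\eta$. All sets have size $|\Omega|/s$, so the average of $g$ is at most 1, and $x+y\le1$. Therefore
$$\frac{\sigma(S)}W\le(1-a)x+ay+o(1)\le(1-2a)x+a+o(1).$$
Using the bound on $x$ and $a\le1/2$, we obtain
$$\frac{\sigma(S)}W\le1-\frac1e-\Bigl(1-\frac2e\Bigr)a+\eta+o(1)\le1-\frac1e-\frac a5+o(1).\tag{12}$$

*Deciding satisfiability.* The bounds (11) and (12) differ by the constant $a/10$, up to $o(1)$. The number of active nodes is always at most $2W$. A constant number of simulations of the returned seed set therefore distinguishes the two cases with any desired constant confidence. Each simulation takes time $\tilde O(N)$.

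Run the algorithm a constant number of times for each prime, and test each returned set in this way. If the algorithm takes time $O(N^{2-\gamma})$, this decides satisfiability with bounded error in time
$$n^{(1+O(1/r))(2-\gamma)}=O\bigl(n^{2-\gamma/2}\bigr).$$
As in Appendix C, this contradicts SETH. ∎
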